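# The price of outliers for data-driven estimators in partly linear models on Riemannian manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a partly linear model whose nonparametric covariate lies on a $d$-dimensional manifold. The nuisance functions are only known to be $s$-Hölder, and the sample may contain about $n^a$ outliers, $a<1/2$. Outside a boundary case, we determine the smallest asymptotic variance of an asymptotically unbiased estimator of the regression parameter. It is given by a Bhattacharyya projection whose order is an explicit function of $d$, $s$ and $a$. The bound holds at every regular model, however smooth. One data-driven estimator attains it at all sufficiently smooth models without knowing the error laws. In particular, far fewer than $\sqrt n$ outliers can increase the optimal variance by a constant factor.

## 1 Introduction

In a partly linear model, introduced in [7], the response is linear in some covariates and is an unspecified function of the others. We observe independent copies of $(y,x,t)$, where $y\in\mathbb R$, $x\in\mathbb R^p$, $t$ belongs to a $d$-dimensional Riemannian manifold $M$, and
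$$y=x^{T}\beta+g(t)+\varepsilon,\qquad x=\phi(t)+\eta. \tag{1}$$
Least squares estimators on manifolds were studied in [9]. Henry and Rodriguez [10], following [2], replaced them by local M-smoothers and a robust regression on the residuals. Their normal limit requires the smoothers to converge faster than $n^{-1/4}$. They also proposed robust cross-validation, and left open the asymptotics of data-driven estimators. This raises a question about all procedures: how efficient can an estimator be if it must learn the smoothness from a sample that contains outliers?

Classical theory suggests that there is no loss. Efficient estimators exist for unknown error laws [5], and robustness is compatible with full efficiency in linear regression [8]. An influence function clipped at a slowly increasing level stays efficient and is unaffected by $n^a$ outliers when $a<1/2$. Accordingly, the usual trade-off between bias and variance begins at $\sqrt n$ outliers [16].

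For rough nuisance functions, the classical information bound need not describe what is attainable [17, 18, 24]. If $\eta$ is non-normal and independent of $t$, higher-order orthogonal equations restore the root-$n$ rate [13, 15]. In likelihood models, such equations come from projecting the score off the Bhattacharyya basis [1, 3, 23]. The selection of their order is left open in [3]. To our knowledge, the smallest attainable variance at a smooth model has not been determined, with or without outliers.

The goal of this paper is to determine it. Suppose that the estimator must be asymptotically unbiased for $s$-Hölder functions when a fraction $n^{a-1}$ of the data are gross errors. Put
$$\nu=\max\left\{\frac d{4s},\ \frac{d+2s}{2s(2-a)}-1\right\},\qquad K=\lfloor\nu\rfloor . \tag{2}$$
When $\nu$ is not an integer, we show that the optimal covariance matrix is $(\mathcal I\,\Sigma_K)^{-1}$. Here $\mathcal I$ is the Fisher information of $\varepsilon$, and $\Sigma_K$ is the covariance of $\eta$ minus its Bhattacharyya bound of order $K$.

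For $s>d/4$ this is the classical bound, and the outliers cost nothing. For $s<d/4$, the second term of (2) dominates as soon as $a>4s/(d+4s)$. The outliers are then too few to bias a bounded estimating equation, but numerous enough to prevent any test from establishing that the nuisance functions are smooth. For logistic $\eta$ and large $d/s$, they reduce the optimal efficiency by a factor close to $(1-a/2)^2$.

Section 2 describes the model and the estimators. Section 3 gives the lower bound and the asymptotic distribution for a fixed order. Section 4 constructs the data-driven estimator that attains the bound, and Section 5 works out an example. The Appendix contains the proofs.

## 2 The model and the estimators

### 2.1 The model and the information matrices

The manifold $M$ is smooth, compact and without boundary. In (1), the variables $t,\eta,\varepsilon$ are independent, and $\eta$ and $\varepsilon$ are symmetric about zero. The variable $t$ has a density $f$ with respect to the volume, bounded above and away from zero. Independence of $\eta$ and $t$ is stronger than the conditional symmetry assumed in [10]. It holds in the simulation design of that paper and is the assumption used in [13].

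We write $P$ for a model and for the law of one observation. The Hölder norm $\|\cdot\|_s$ is computed in a fixed finite atlas, with $s=1$ meaning Lipschitz. We fix $0\le a<1/2$ and $0<s\le d$; larger values of $s$ give nothing new. The gross-error neighborhood of $P$ is
$$\mathcal G_n(P)=\{(1-\tau)P+\tau Q:\ 0\le\tau\le n^{a-1},\ Q\text{ arbitrary}\}.$$

We call $P$ *regular* if $E|\eta|^2<\infty$ and the errors have positive smooth densities $f_\eta,f_\varepsilon$ for which every $(\partial^\alpha f_\eta/f_\eta)(\eta)$ and $(f_\varepsilon^{(l)}/f_\varepsilon)(\varepsilon)$ has finite moments of all orders. Normal, contaminated normal, logistic and finite-variance Student laws qualify.

For regular $P$, put $\psi^*=-f_\varepsilon'/f_\varepsilon$. Let $w_k^*(\eta)$ be the residual of $\eta$ after $L^2$ projection on the span of $(\partial^\alpha f_\eta/f_\eta)(\eta)$, $1\le|\alpha|\le k$. Define
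$$\mathcal I=E\psi^*(\varepsilon)^2,\qquad \Sigma_k=E\,w_k^*(\eta)w_k^*(\eta)^T,\qquad V_k^*=(\mathcal I\,\Sigma_k)^{-1}.$$
The matrices $\Sigma_k$ decrease with $k$, and $V_0^*$ is the classical efficiency bound.

**Remark 2.1.1.** If no nonzero linear combination of $\eta$ is normal, every $\Sigma_k$ is nonsingular. Indeed, $v^T\Sigma_kv=0$ gives $v^Tx\,f_\eta=\sum c_\alpha\partial^\alpha f_\eta$. After a Fourier transform, this says that the characteristic function of $v^T\eta$ is the exponential of a polynomial. Marcinkiewicz's theorem then makes $v^T\eta$ normal.

### 2.2 Robust estimates of order $k$

Write $Z=(x,y)=\Phi(t)+\zeta$, where $\Phi=(\phi,\phi^T\beta+g)$ and $\zeta=(\eta,\eta^T\beta+\varepsilon)$.

Take a smooth triangulation of $M$ and cut each simplex into the $d+1$ sets on which a given barycentric coordinate is largest. Each set is diffeomorphic to $[0,1]^d$. For dyadic $h$, subdivision into cubes of side $h$ gives nested partitions $\mathcal C_h$ of $M$. On a cell $I$, let $X_I(t)$ be the vector of monomials of degree at most $d$ in the coordinates that rescale $I$ to $[0,1]^d$.

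Fix a small $\kappa>0$ and a dyadic $h_0$ with $nh_0^d\asymp n^\kappa$. Put
$$m=\lceil n^{2\kappa/3}\rceil,\qquad L=\lceil 3/(2\kappa)\rceil,\qquad \lambda_j=\frac{(-1)^{L-j}j^L}{j!\,(L-j)!}\quad(1\le j\le L).$$
Then $\sum_j\lambda_j=1$ and $\sum_j\lambda_jj^{-i}=0$ for $1\le i<L$. These are generalized jackknife weights, of the kind used in [6].

Split the sample into halves, taking $n$ even for simplicity. Discard each cell of $\mathcal C_{h_0}$ that has more than $n^{2\kappa}$ observations, or fewer than $Lm$ in either half. Let $\rho(u)=\sqrt{1+u^2}$, and let $\chi=\rho'$ act on vectors coordinatewise. A *triple of scores* consists of smooth compactly supported functions $w:\mathbb R^p\to\mathbb R^p$, $z:\mathbb R^p\to\mathbb R$ and $\psi:\mathbb R\to\mathbb R$, with $\psi$ odd.

**Step 1.** For each cell $I$ and $j\le L$, take the first $jm$ observations of the first half that lie in $I$. Fit $\theta X_I(t)$ to $Z$, minimizing the loss $\rho$ in each coordinate. Denote the coefficients by $\widehat\theta_{I,j}$ and the fitted function by $\widehat\Phi_j$. For $i$ in the second half, put $R_{ij}=(R^x_{ij},R^y_{ij})=Z_i-\widehat\Phi_j(t_i)$, and define
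$$\mathbb E_nu=\frac2n\sum_i\sum_{j=1}^L\lambda_j\,u(R_{ij}).$$

**Step 2.** Subtract from $w$ the product of $z$ and a polynomial map of degree at most $k$, so that the result $\widehat w$ satisfies
$$\mathbb E_n\,\partial^\alpha\widehat w(x)=0,\qquad |\alpha|\le k. \tag{3}$$

**Step 3.** Let $\widetilde\beta$ minimize $\sum_i(1+|R^x_{i1}|^2)^{-1}\rho(R^y_{i1}-b^TR^x_{i1})$. In the ball $|b-\widetilde\beta|\le1/\log n$, solve
$$S_n(b):=\mathbb E_n[\widehat w(x)\,\psi(y-b^Tx)]=0.$$
Repeat with the halves exchanged, and let $\widehat\beta_k$ be the average of the two solutions.

Any quantity that is not uniquely defined is set to zero. Step 3 is a GM-equation as in [2, 10]. Condition (3) is a version, for bounded scores, of the cumulant construction in [13].

## 3 Asymptotic results

### 3.1 The lower bound

We say that $\widehat\beta$ is *asymptotically unbiased on a class $\mathcal P$ at level $a$* if there are laws $\mathcal L_n(P,G)$, with mean zero and uniformly bounded covariance matrices $V_n(P,G)$, such that
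$$\sup_{P\in\mathcal P}\ \sup_{G\in\mathcal G_n(P)}d_{BL}\Big(\mathrm{Law}_G\big(\sqrt n(\widehat\beta-\beta_P)\big),\ \mathcal L_n(P,G)\Big)\to0 .$$
Here $d_{BL}$ is the bounded Lipschitz distance. Any estimator with a uniform centered normal approximation of bounded variance has this property. Following Huber [11], we judge an estimator by its largest variance over the gross-error neighborhood.

We use the following assumptions.

**H1.** The model $P$ is fixed and regular, and $\|\phi\|_s+\|g\|_s<\infty$.

**H2.** For some $c_0>0$, the class $\mathcal P$ contains every model with the same $f$ as $P$ whose parameters are within $c_0$ of those of $P$. Distance is Euclidean for $\beta$, is $\|\cdot\|_s$ for $\phi$ and $g$, and is total variation for the error laws.

**Theorem 3.1.1.** *Assume H1 and H2, and let $\widehat\beta$ be asymptotically unbiased on $\mathcal P$ at level $a$. For every integer $0\le k<\nu$, the matrix $\Sigma_k$ is nonsingular and*
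$$\liminf_{n\to\infty}\ \sup_{G\in\mathcal G_n(P)}v^TV_n(P,G)\,v\ \ge\ v^TV_k^*v\qquad\text{for all }v\in\mathbb R^p.$$
*If $k<d/(4s)$, this remains true when every $\mathcal G_n(P')$, $P'\in\mathcal P$, is replaced by $\{P'\}$.*

**Remark 3.1.1.** The bound applies at $P$ itself, even if $\phi=g=0$. It covers every rule for choosing bandwidths or scores, including robust cross-validation. If the limit law of the estimator is unaffected by the outliers, it bounds the variance on clean data.

### 3.2 Asymptotic distribution

For a triple of scores, let $\Lambda_k$ be the matrix with entries $E\,\partial^\alpha[x^\gamma z(x)]_{x=\eta}$, $|\alpha|,|\gamma|\le k$. When it is invertible, the population version of Step 2 gives a function $w_k$ with $E\partial^\alpha w_k(\eta)=0$ for $|\alpha|\le k$. Put
$$D_k=E[\psi'(\varepsilon)w_k(\eta)\eta^T],\qquad \mathrm{IF}_k(\eta,\varepsilon)=D_k^{-1}w_k(\eta)\psi(\varepsilon).$$
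Let $\bar\Phi$ be the population version of the fit in Step 1, and let $\Delta=\Phi-\bar\Phi$. Norms $\|\cdot\|_{L^j}$ refer to the law of $t$. For a constant $B$, consider the following assumptions.

**A1.** $B^{-1}\le f\le B$, and $|\beta|,\|\phi\|_s,\|g\|_s\le B$.

**A2.** $P(|\eta|+|\varepsilon|\le B)\ge1/2$.

**A3.** $\|\Lambda_k^{-1}\|+\|D_k^{-1}\|\le B$.

No moments or densities are required of the errors. In the upper bounds, $o_P$ and $O_P$ are uniform over the models considered. They are also uniform over all ways of replacing at most $n^a\log n$ observations, even after inspecting the sample. This covers sampling from $\mathcal G_n(P)$. The variables $\eta_i,\varepsilon_i$ always belong to the clean sample.

**Theorem 3.2.1.** *Let $\kappa$ be small enough in terms of $d,s,a$. Under A1 to A3,*
$$\widehat\beta_k-\beta=\frac1n\sum_{i=1}^n\mathrm{IF}_k(\eta_i,\varepsilon_i)+O_P\big(\|\Delta\|_{L^{k+2}}^{k+2}\big)+o_P(n^{-1/2}),$$
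*and $\|\Delta\|_\infty\le Ch_0^s$.*

**Remark 3.2.1.** The proof uses no entropy condition. The bound of order $\delta^{-d}$ used in [10] gives a finite entropy integral only for $d=1$.

## 4 Data-driven selection

By Theorem 3.2.1, the order $\bar k=\max\{K,\lfloor d/(2s)\rfloor-1\}$ always has negligible bias when $\kappa$ is small. We now use the data to decide whether order $K$ suffices. The size of $\Delta$ is measured by quadratic statistics, as in nonparametric testing and adaptive confidence sets [12, 19].

**The order.** If $\bar k=K$, put $\widehat\pi=0$. Otherwise $K\ge1$. Let $h_1$ be the largest dyadic number not exceeding $h_0$ with $h_1^{(K+2)s}\le n^{-1/2-\kappa}$. For dyadic $h\in[h_1,h_0]$, define
$$\widehat T_h=\frac{4h^{-d}}{n(n-2)}\sum_{I\in\mathcal C_h}\ \sum_{\substack{i\ne l\\ t_i,t_l\in I}}X_I(t_i)^TX_I(t_l)\sum_{j=1}^L\lambda_j\,\chi(R_{ij})^T\chi(R_{lj}),$$
where $i,l$ run over the retained observations of the second half. Put
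$$\vartheta_h=n^{-1/2-\kappa}h^{-Ks},\qquad \widehat\pi=\min\Big\{1,\ \max_h(\widehat T_h/\vartheta_h)_+\Big\}.$$

**The scores.** Take countable families of functions $w$ and odd functions $\psi$ that approximate every compactly supported continuous function of the same type, uniformly and with bounded supports. Take $z=z_1(\cdot/l)$, $l\in\mathbb N$, where $z_1$ is a smooth cutoff equal to one near zero. Enumerate all resulting triples.

For an integer $J$ and the $j$-th triple, $j\le J$, let
$$c_{k,j}=E|\mathrm{IF}_{k,j}|^2+J^{-1}\big(\|\Lambda_{k,j}^{-1}\|+\|D_{k,j}^{-1}\|\big),$$
with value $\infty$ if a matrix is singular. Let $\omega_{k,j}$ be weights summing to one and proportional to $(\min_{i\le J}c_{k,i}+J^{-1}-c_{k,j})_+$. They depend on finitely many expectations $Eu(\eta,\varepsilon)$ of compactly supported functions. Estimate these by $\mathbb E_nu(x,y-\widetilde\beta^Tx)$, setting negative variance estimates to zero, to obtain $\widehat\omega_{k,j}$. The final estimator is
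$$\widehat\beta=(1-\widehat\pi)\sum_{j\le J}\widehat\omega_{K,j}\,\widehat\beta_{K,j}+\widehat\pi\sum_{j\le J}\widehat\omega_{\bar k,j}\,\widehat\beta_{\bar k,j}.$$

Let $\mathcal P(s,B)$ consist of the models that satisfy A1 and A2 and, for each $k\in\{K,\bar k\}$, satisfy A3 for at least one of the first $B$ triples.

**Theorem 4.1.** *Fix $r\in[s,d]$ with $2r+Ks>d/2$. For sufficiently small $\kappa$, there is a sequence $J=J_n\to\infty$, not depending on the model or on $B$, with the following properties.*

*a) For every $B$, the estimator $\widehat\beta$ is asymptotically unbiased on $\mathcal P(s,B)$ at level $a$. The approximating laws are $N(0,V_n(P))$ and do not depend on the contamination. The same approximation holds under arbitrary replacement of $n^a\log n$ observations.*

*b) Let $P$ be regular, with $\Sigma_{\bar k}$ nonsingular and $\|\phi\|_r+\|g\|_r<\infty$. For all large $B$, the class $\mathcal P(s,B)$ satisfies H2, and*
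$$\sqrt n(\widehat\beta-\beta)=\frac1{\sqrt n}\sum_{i=1}^nV_K^*\,w_K^*(\eta_i)\psi^*(\varepsilon_i)+o_P(1),\qquad V_n(P)\to V_K^*.$$

*Thus, if $\nu$ is not an integer, $\widehat\beta$ attains the bound of Theorem 3.1.1 at all these models simultaneously.*

**Remark 4.1.** Every $r>d/4$ satisfies $2r+Ks>d/2$. The lower bound uses only independent gross errors, whereas the upper bound allows an adversary who sees the sample. The optimal variance is therefore the same for both kinds of contamination.

**Remark 4.2.** Two cases are not settled here. For integer $\nu$, the theorems place the optimum between $V_{K-1}^*$ and $V_K^*$. At models rougher than those in b), the estimator remains asymptotically normal, but we do not claim that its variance is optimal.

## 5 An example

Let $p=1$, let $\varepsilon\sim N(0,\sigma^2)$, and let $\eta$ be standard logistic. Then $u=\tanh(\eta/2)$ is uniform on $(-1,1)$, and $f_\eta^{(j)}/f_\eta$ is a centered polynomial of exact degree $j$ in $u$. The Legendre expansion
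$$\eta=\log\frac{1+u}{1-u}=\sum_{j\text{ odd}}\frac{2(2j+1)}{j(j+1)}P_j(u)$$
gives
$$\Sigma_k=4\sum_{j>k,\ j\text{ odd}}\Big(\frac1{j^2}-\frac1{(j+1)^2}\Big)\sim\frac2{k^2}.$$

| $K$ | 0 | 1, 2 | 3, 4 | 5, 6 |
|---|---|---|---|---|
| $V_K^*/\sigma^2$ | 0.304 | 3.45 | 10.48 | 21.49 |

Take $d/s=11$. On clean data, and for every $a<3/8$, we have $K=2$. For $3/8<a<1/2$ we have $K=3$. Protection against $n^{0.4}$ outliers therefore triples the optimal variance.

As $d/s\to\infty$,
$$V_K^*\sim\frac{\sigma^2d^2}{8s^2(2-a)^2}.$$
The efficiency relative to the optimum on clean data tends to $(1-a/2)^2$. Hence any fixed power of $n$ outliers has a cost in sufficiently high dimension.

## A Appendix

### A.1 Masking by outliers

The next lemma shows that gross errors can make a random perturbation with short-range dependence indistinguishable from its average. Poissonization and moment matching are familiar from tolerant testing [4, 14]. Our perturbations overlap in space, so we match cumulants, using compound Poisson contamination. In A.1 and A.2, the letters $\kappa,h,L$ are chosen afresh, and $z$ denotes a point of $\mathbb R^{p+1}$.

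Let $F$ be a probability on $M\times\mathbb R^{p+1}$ whose first marginal has a bounded density. Let $\delta$ be a random function on this space such that
$$|\delta|\le\varrho\le1,\qquad E\delta(t,z)=0,\qquad \int\delta(t,z)F(dz\mid t)=0.$$
Assume that its restrictions over subsets of $M$ at distance greater than $h$ are independent. These objects may depend on $n$, with a fixed bound on the density. For a finite measure $\Gamma$, write $|\Gamma|$ for its mass and $\langle\Gamma\rangle=\Gamma/|\Gamma|$.

**Lemma A.1.** *Suppose that $h\ge n^{-C}$ and $nh^d\le n^{-\kappa}$ for fixed $C,\kappa>0$.*

*a) If $n^2h^d\varrho^4\to0$, then $\|E((1+\delta)F)^{\otimes n}-F^{\otimes n}\|_{TV}\to0$.*

*b) There are random positive measures $\Gamma^\pm$, independent of $\delta$, with $E|\Gamma^\pm|=O(n^{1+\kappa}h^d\varrho^2)$ and*
$$\big\|E\langle(1+\delta)F+\Gamma^+\rangle^{\otimes n}-E\langle F+\Gamma^-\rangle^{\otimes n}\big\|_{TV}\to0.$$

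*Proof.* Fix $L\ge2$ with $h^{-d}n^{-\kappa(L+1)}\to0$. Constants may depend on $L$.

a) Condition on the $t_i$ and join those at distance at most $h$. With probability tending to one, every component has at most $L$ points. The components are independent under both laws. The likelihood ratio $E\prod_i(1+\delta(t_i,z_i))$ equals one on a singleton and is $1+O(\varrho^2)$ on any other component. There are $O(n^2h^d)$ such components in expectation. The conditional chi-square divergence therefore tends to zero in probability.

b) *Representation of the cumulants.* Let $\mathcal K_j$ be the joint cumulant of the values of $\delta$ at $j$ points. It vanishes unless their locations form a connected set in the graph above. Also $\mathcal K_1=0$.

For $2\le j\le L$, the moment–cumulant formula writes $\mathcal K_j$ as a finite linear combination of expectations of tensor products. Each factor is one of $j$ independent copies of $\delta$. Partition $M$ into cells of diameter comparable to $h$. Restrict the factors to cells, and keep only the $j$-tuples of cells at mutual distance at most $Lh$. This leaves $\mathcal K_j$ unchanged. Since $\mathcal K_j$ is symmetric, we may apply the polarization identity
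$$\mathrm{Sym}(u_1\otimes\dots\otimes u_j)=\frac1{2^jj!}\sum_{e\in\{\pm1\}^j}e_1\cdots e_j\Big(\sum_ie_iu_i\Big)^{\otimes j}.$$
We obtain $\mathcal K_j=\int u^{\otimes j}\,d\Pi_j(u,N)$ for a finite signed measure $\Pi_j$. Here $|u|\le L\varrho$, and $u$ is supported over a set $N\subset M$ of diameter at most $C_1h$, where $C_1\ge L$. The $|\Pi_j|$-mass of the sets $N$ meeting a given ball of radius $h$ is bounded.

*Passage to positive functions.* Put $W=n^{-\kappa}/(nh^d)\ge1$. For $(\xi_1,\xi_2)\in[1,2]\times[-1,1]$, the function
$$b=W\big(\xi_1 1_N+\xi_2\,u/(L\varrho)\big)$$
satisfies $0\le b\le3W1_N$. By linear independence of monomials, there is a finite signed measure $\varsigma_j$ on this rectangle with
$$\int\xi_1^i\xi_2^l\,d\varsigma_j=1\{(i,l)=(0,j)\},\qquad i+l\le L.$$
Write the Jordan decomposition of $\sum_{j=2}^L(L\varrho/W)^j\,\Pi_j\otimes\varsigma_j$ as $\sigma^--\sigma^+$. Then
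$$\int b^{\otimes j}\,d\sigma^-=\mathcal K_j+\int b^{\otimes j}\,d\sigma^+,\qquad1\le j\le L. \tag{4}$$
The $\sigma^\pm$-mass of the functions whose support meets a ball of radius $h$ is $O(\varrho^2/W^2)$.

Let $n'=n+n^{2/3}$, so that $n'F(b):=n'\int b\,dF=O(n^{-\kappa})$. Draw a Poisson family of functions $b$ with intensity $e^{n'F(b)}\sigma^\pm$, and set $\Gamma^\pm=(\sum b)F$. Its expected mass is at most
$$Ch^{-d}\,\frac{\varrho^2}{W^2}\,Wh^d=Cn^{1+\kappa}h^d\varrho^2.$$

*Comparison.* Consider Poisson processes with random intensities $n'\lambda^\pm F$, where $\lambda^+=1+\delta+\sum b$ and $\lambda^-=1+\sum b$, each with its own family. Call a configuration *sparse* if no $L+1$ locations lie in a set of diameter $C_1h$.

The intensity over a ball of radius $2C_1h$ is at most $Cn^{-\kappa}(1+N')$, where $N'$ is Poisson with bounded mean. A covering by $O(h^{-d})$ balls shows that both processes are sparse with probability $1-O(h^{-d}n^{-\kappa(L+1)})$.

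Relative to the Poisson process with intensity $n'F$, their densities at a configuration $(\omega_i)$ are
$$E\Big[e^{-n'\sum F(b)}\prod_i\lambda^\pm(\omega_i)\Big],$$
because $\int\delta\,dF=0$. Up to a constant, the exponential factor changes the intensity of the Poisson family to $\sigma^\pm$. The joint cumulants of $\sum b$ are then $\int b^{\otimes j}d\sigma^\pm$.

By (4), the cumulants of $\lambda^+$ and $\lambda^-$ now agree up to order $L$. Those of higher order vanish on subsets of a sparse configuration. By the moment–cumulant formula, the two densities are proportional on the sparse configurations. Since this event has probability tending to one under both laws, their total variation distance tends to zero.

Finally, each process has at least $n$ points with probability tending to one. Choosing $n$ of them at random gives the assertion. $\square$

### A.2 Proof of Theorem 3.1.1

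Fix $\theta\in\mathbb R^p$ and suppose first that $k\ge1$. We transfer part of the noise into rough regression functions, an idea used for variance estimation in [20, 22].

*Scales.* Put
$$A=n^{\kappa-1/(2k+2)},\qquad \varrho=An^\kappa,\qquad h=\varrho^{1/s}.$$
The inequality $k<\nu$ means that $d>4ks$ or $d+2s>2s(2-a)(k+1)$. Either implies $d>2(k+1)s$. For small $\kappa$, we therefore have $\varrho\to0$, $nh^d\le n^{-\kappa}$ and, in the two respective cases,
$$n^2h^d\varrho^4\to0\qquad\text{or}\qquad n^{1+\kappa}h^d\varrho^2=o(n^{a-1}). \tag{5}$$

*New error laws.* Let $q=f_\eta\otimes f_\varepsilon$ and $a_\gamma=\partial^\gamma q/q$. Fix $L\ge k+1$ with $A^{L+1}=o(1/n)$, and write $\equiv$ for equality up to $o(1/n)$ in $L^1$. By regularity and Markov's inequality,
$$\int\Big(1+\sum_{|\gamma|\le L}|a_\gamma|\Big)\,1\Big\{\max_{|\gamma|\le L}|a_\gamma|>n^{\kappa/2}\Big\}\,q=o(1/n). \tag{6}$$

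Apply the operator $\prod_iA\partial_i/\sinh(A\partial_i)$, with its series truncated at order $L$, to $f_\eta$ and to $f_\varepsilon$. The results are symmetric and integrate to one. By (6), their negative parts have mass $o(1/n)$. Remove these parts and normalize. This gives symmetric densities that converge in $L^1$ to $f_\eta$ and $f_\varepsilon$. Let $q_n$ be their product.

Let $U$ be uniform on $[-1,1]^{p+1}$, and define polynomials $H_\gamma$ by
$$\sum_\gamma H_\gamma(u)\xi^\gamma=e^{-\xi^Tu}\prod_i\frac{\xi_i}{\sinh\xi_i}=\frac{e^{-\xi^Tu}}{Ee^{-\xi^TU}}.$$
Those with $|\gamma|\le L$ form a basis of the polynomials of degree at most $L$. Moreover, $H_0=1$ and $EH_\gamma(U)=0$ for $\gamma\ne0$. All derivatives of $q$ are integrable, so Taylor's formula in $L^1$ gives, uniformly for $u$ in the cube,
$$q_n(\cdot-Au)\equiv q\Big(1+\sum_{1\le|\gamma|\le L}A^{|\gamma|}H_\gamma(u)\,a_\gamma\Big). \tag{7}$$

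By the definition of $w_k^*$, the function
$$S(x,e)=-\theta^T\big(x-w_k^*(x)\big)\psi^*(e)$$
has the form $\sum_{2\le|\gamma|\le k+1}s_\gamma a_\gamma$. Put $s_\gamma=0$ for all other $\gamma$. Choose a polynomial $Q_n$ of degree at most $L$ with
$$E[Q_n(U)H_\gamma(U)]=n^{-1/2}A^{-|\gamma|}s_\gamma,\qquad|\gamma|\le L.$$
Its coefficients are $O(n^{-1/2}A^{-k-1})=o(1)$. Hence $1+Q_n$ is a probability density relative to the law of $U$. If $U_n$ has this density, (7) yields
$$\bar q_n:=E\,q_n(\cdot-AU_n)\equiv q\,(1+n^{-1/2}S). \tag{8}$$

*Rough models.* Take $O(h^{-d})$ smooth functions $\upsilon_i$ on $M$ with $\sum_i\upsilon_i^2=1$, supports of diameter at most $h$, bounded overlap and derivatives of order $j$ bounded by $C_jh^{-j}$. They are obtained by normalizing bumps centered on a net. For independent standard normal vectors $N_i\in\mathbb R^{p+1}$, the sum $\sum_i\upsilon_i(t)N_i$ is standard normal at every $t$.

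Apply to it the successive conditional quantile transform that sends the standard normal law to the law of $U_n$. This map has derivatives of each order bounded uniformly in $n$, because the coefficients of $Q_n$ tend to zero. We obtain a field $\Xi=(\Xi^x,\Xi^e)$ with dependence range $h$, such that $\Xi(t)$ has the law of $U_n$ for every $t$. With probability tending to one, $\max_i|N_i|\le\log n$, and then
$$\|A\Xi\|_s\le CAh^{-s}(\log n)^{s+1}\to0.$$

Let $P^\Xi$ be the model with error density $q_n$ and parameters
$$\beta+\theta/\sqrt n,\qquad \phi+A\Xi^x,\qquad g-\theta^T\phi/\sqrt n+A\Xi^e.$$
By H2, it belongs to $\mathcal P$ with probability tending to one. Put $F_n=EP^\Xi$.

Use the coordinates $x'=x-\phi(t)$ and $e=y-x^T\beta-g(t)$. Given $t$, the vector $z=(x',e-\theta^Tx'/\sqrt n)$ has density $q_n(\cdot-A\Xi(t))$ under $P^\Xi$ and density $\bar q_n$ under $F_n$. By (8) and dominated convergence, $\sqrt n(\sqrt{\bar q_n}-\sqrt q)\to\frac12S\sqrt q$ in $L^2$.

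The shear $(x',e)\mapsto z$ acts isometrically on $L^2$ and tends strongly to the identity. It contributes the score $\theta^Tx'\psi^*(e)$, since $\mathcal I<\infty$ and $E|\eta|^2<\infty$. Adding the two scores gives
$$\int\Big[\sqrt n\big(\sqrt{dF_n}-\sqrt{dP}\big)-\tfrac12\theta^Tw_k^*(x')\psi^*(e)\sqrt{dP}\Big]^2\to0. \tag{9}$$

*Masking.* Let $\delta_0(t,z)=q_n(z-A\Xi(t))/\bar q_n(z)-1$, so that $P^\Xi=(1+\delta_0)F_n$. By (6) to (8), uniformly in $u$,
$$\int\big(|q_n(\cdot-Au)-\bar q_n|-\varrho\,\bar q_n/4\big)_+=o(1/n).$$
Clip $\delta_0$ at $\pm\varrho/4$, then center it with respect to the law of $\Xi(t)$ and with respect to $\bar q_n$. The resulting function $\delta$ satisfies the assumptions of Lemma A.1. Since $\delta_0$ was already centered in both senses, $\int|\delta-\delta_0|\,dF_n=o(1/n)$.

Lemma A.1, (5) and Markov's inequality now provide measures $\Gamma^\pm$, of mass at most $n^{a-1}$ with probability tending to one, such that
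$$\big\|E\langle P^\Xi+\Gamma^+\rangle^{\otimes n}-E\langle F_n+\Gamma^-\rangle^{\otimes n}\big\|_{TV}\to0. \tag{10}$$
If $k<d/(4s)$, we take $\Gamma^\pm=0$. If $k=0$, both (9) and (10) hold directly with $A=0$, $q_n=q$ and $\Gamma^\pm=0$.

*The variance inequality.* Draw a sample from either $P^{\otimes n}$ or $F_n^{\otimes n}$. Independently draw $\Gamma^-$, and replace each observation, with probability $|\Gamma^-|/(1+|\Gamma^-|)$, by a draw from $\langle\Gamma^-\rangle$. Compute $T_n=\sqrt n\,v^T(\widehat\beta-\beta)$ from the result.

On this enlarged space, the likelihood ratio $Y_n$ is that of the original sample. Differentiability in quadratic mean implies local asymptotic normality [21, Lemma 3.10.11]. Hence (9) gives, under $P$,
$$\log Y_n\Rightarrow N(-\sigma_\theta^2/2,\sigma_\theta^2),\qquad\sigma_\theta^2=\mathcal I\,\theta^T\Sigma_k\theta.$$

Let $\ell$ be the lower limit in the theorem. Pass to a subsequence that attains it and along which $(T_n,Y_n)\Rightarrow(T,Y)$ under $P$. Testing the approximating laws against $u^2\wedge R$ and against $u$ clipped at $\pm R$, and letting $R\to\infty$, gives $ET^2\le\ell$ and $ET=0$.

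By (10) and asymptotic unbiasedness at the models $P^\Xi$, the same argument shows that the limit law of $T_n$ under $F_n$ has mean $v^T\theta$. By Le Cam's third lemma, that law is $E[1\{T\in\cdot\}Y]$. The Cauchy–Schwarz inequality gives
$$(v^T\theta)^2=\big(E[T(Y-1)]\big)^2\le\ell\,\big(e^{\sigma_\theta^2}-1\big).$$
As $\ell<\infty$, taking $v=\theta$ shows that $\Sigma_k$ is nonsingular. Taking $\theta=cV_k^*v$ and letting $c\to0$ gives $\ell\ge v^TV_k^*v$. $\square$

### A.3 The local fits

We return to the notation of Section 2.2 and assume A1 and A2. On clean data, every cell of $\mathcal C_{h_0}$ contains between $cn^\kappa$ and $Cn^\kappa$ points of each half, with probability tending to one. We may therefore ignore the discarding rule in the clean calculations. We condition on cell labels of the first half with such counts, so that the fits in different cells are independent.

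**Lemma A.2.** *The population coefficients $\bar\theta_I$ exist and are unique. On each cell, the $s$-Hölder norm of $\Delta$ in rescaled coordinates is $O(h_0^s)$. On clean data,*
$$E\big(|\widehat\theta_{I,j}-\bar\theta_I|^4\wedge1\big)\le Cm^{-2},\qquad\max_{I,j}|\widehat\theta_{I,j}-\bar\theta_I|=O_P(m^{-1/3}).$$
*If $H$ and its derivatives up to order $2L$ are bounded by a constant, then*
$$\Big|\sum_j\lambda_j\,EH(\widehat\theta_{I,j})-H(\bar\theta_I)\Big|\le C/n. \tag{11}$$

*Proof.* Let $\theta_I^0$ be the coefficients of a Taylor polynomial of $\Phi$ of degree $\lceil s\rceil-1$ on $I$. The remainder has rescaled Hölder norm $O(h_0^s)$. The population score
$$\Psi(\theta)=E[\chi(Z-\theta X_I(t))X_I(t)^T\mid t\in I]$$
is minus the gradient of a convex function. Symmetry gives $E\chi(\zeta)=0$, so $\Psi(\theta_I^0)=O(h_0^s)$. By A2 and the bounds on $f$, the matrix $-\nabla\Psi$ is uniformly positive definite on the unit ball around $\theta_I^0$. Hence $|\bar\theta_I-\theta_I^0|\le Ch_0^s$, which proves the first two assertions.

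Let $\Psi_N$ be the empirical score of $N=jm$ observations. Let $W$ collect the derivatives of $\Psi_N-\Psi$ at $\bar\theta_I$ of orders $0,\dots,2L$. It is an average of $N$ independent, identically distributed, bounded and centered vectors.

Replace $\Psi_N-\Psi$ by its Taylor polynomial of degree $2L$ in the equation $\Psi_N=0$. For $|W|\le c$, the implicit function theorem gives a solution $\Theta(W)$ with $\Theta(0)=\bar\theta_I$. The map $\Theta$ does not depend on $N$ and has uniformly bounded derivatives. We have $|\Psi_N(\Theta(W))|\le C|W|^{2L+1}$, and $-\nabla\Psi_N$ is uniformly positive definite on a fixed ball around $\bar\theta_I$. Thus
$$|\widehat\theta_{I,j}-\Theta(W)|\le C|W|^{2L+1}\qquad\text{when }|W|\le c.$$
The moment bound follows, and Hoeffding's inequality gives the maximal bound.

Expanding $H\circ\Theta$ writes $H(\widehat\theta_{I,j})-H(\bar\theta_I)$ as a polynomial in $W$ without constant term, plus $O(|W|^{2L})$. By boundedness, this also holds for $|W|>c$. The mean of each nonconstant monomial in $W$ is a polynomial in $1/N$ without constant term, with bounded coefficients that do not depend on $N$. The weights $\lambda_j$ remove the powers below $L$. Finally, $E|W|^{2L}\le Cm^{-L}\le C/n$. $\square$

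Put $\mu(t)=E[\chi(\zeta+\Delta(t))\mid t]$ and
$$T_h=h^{-d}\sum_{I\in\mathcal C_h}\big|E[1_I(t)\,\mu(t)X_I(t)^T]\big|^2,$$
with the Frobenius norm.

**Lemma A.3.** *Let $u$ be smooth, bounded and with bounded derivatives. The following statements hold on clean data and after replacement of at most $n^a\log n$ observations.*

*a) $\mathbb E_nu=Eu(\zeta+\Delta(t))+O_P(n^{\kappa-1/2})$.*

*b) If $Eu(\zeta)=0$ and $E\nabla u(\zeta)=0$, then, with the sum over the second half,*
$$\mathbb E_nu=Eu(\zeta+\Delta(t))+\frac2n\sum_iu(\zeta_i)+o_P(n^{-1/2}).$$

*c) Simultaneously for dyadic $h\in[h_1,h_0]$,*
$$|\widehat T_h-T_h|\le O_P(\log n)\,\big(n^{\kappa-1/2}+n^{-1}h^{-d/2}+n^{a+4\kappa-2}h^{-d}\big).$$

*Proof.* Consider clean data first. Given the first half, the mean of $\mathbb E_nu$ is
$$\sum_IP(t\in I)\sum_j\lambda_jH_I(\widehat\theta_{I,j}),\qquad H_I(\theta)=E[u(Z-\theta X_I(t))\mid t\in I]. \tag{12}$$
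By (11), the expectation of (12) is $Eu(\zeta+\Delta(t))+O(1/n)$. By independence between cells, its variance is $O(h_0^d)=O(n^{\kappa-1})$.

Under the assumptions of b), $\nabla H_I(\bar\theta_I)=O(h_0^s)$. The variance of (12) is then at most $Ch_0^d(h_0^{2s}+m^{-2})=o(1/n)$.

Since $\max_j\|\widehat\Phi_j-\Phi\|_\infty=o_P(1)$, a conditional variance bound shows that $\mathbb E_nu$ minus (12) equals $\frac2n\sum_i(u(\zeta_i)-Eu(\zeta))+o_P(n^{-1/2})$. This proves a) and b).

Given the first half, $\widehat T_h$ is a U-statistic. Its kernel is bounded by $Ch^{-d}$ and vanishes unless both points lie in one cell of $\mathcal C_h$. Its conditional variance is therefore $O(n^{-1}+n^{-2}h^{-d})$. Its conditional mean has the form (12), for other functions $H_I$ with uniformly bounded derivatives, and equals $T_h$ at the population coefficients. The preceding argument and a union bound over $O(\log n)$ scales give c).

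Now replace observations. The contribution of a cell of $\mathcal C_{h_0}$ to either statistic depends only on the observations in that cell. By the discarding rule, it is at most $Cn^{2\kappa-1}$ for $\mathbb E_nu$ and $Cn^{4\kappa-2}h^{-d}$ for $\widehat T_h$. Each replacement affects at most two cells. All three statements follow when $a+2\kappa<1/2$. $\square$

### A.4 Proof of Theorem 3.2.1

*The preliminary estimator.* The function $w_k$ is bounded and has compact support. Thus A3 gives $E[|v^T\eta|1\{|\eta|\le C\}]\ge c$ for unit vectors $v$. By A2 and Lemma A.2, the normalized criterion defining $\widetilde\beta$ then has a uniformly positive definite Hessian on $|b-\beta|\le1$, with probability tending to one.

Its gradient at $\beta$ is the average of a bounded Lipschitz function of the residuals, and this function has mean zero at $\zeta$. The gradient is therefore $O_P(m^{-1/3}+h_0^s)$. Replacements alter only $o(\sqrt n)$ terms, and every term of the Hessian is positive semidefinite. By convexity, $\widetilde\beta-\beta=O_P(n^{-c})$ for some $c>0$.

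*The equation at $\beta$.* Lemma A.3 a) and A3 show that $\widehat w-w_k$ is a combination of the functions $x^\gamma z$ with coefficients $O_P(h_0^s+n^{\kappa-1/2})$. The function $w_k(x)\psi(y-\beta^Tx)$ satisfies the assumptions of Lemma A.3 b), since $Ew_k(\eta)=0$ and $E\psi(\varepsilon)=0$. Apply b) to it and a) to the functions $x^\gamma z(x)\psi(y-\beta^Tx)$. For small $\kappa$, we get
$$S_n(\beta)=\frac2n\sum_iw_k(\eta_i)\psi(\varepsilon_i)+E_t\big[F(\Delta^x)\,G(\Delta^y-\beta^T\Delta^x)\big]+o_P(n^{-1/2}). \tag{13}$$
Here $F(v)=E_\eta\widehat w(\eta+v)$ and $G(v)=E\psi(\varepsilon+v)$, with $\widehat w$ held fixed.

*The bias.* Put $N=\|\Delta\|_{L^{k+2}}$ and $\epsilon_n=n^{\kappa-1/2}$. By (3) and Lemma A.3 a), $E_t\,\partial^\alpha F(\Delta^x)=O_P(\epsilon_n)$ for $|\alpha|\le k$. Taylor's formula gives
$$|\partial^\alpha F(0)|\le O_P\big(\epsilon_n+N^{k+1-|\alpha|}\big)+\sum_{1\le|\gamma|\le k-|\alpha|}|\partial^{\alpha+\gamma}F(0)|\,N^{|\gamma|}.$$
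Downward induction on $|\alpha|$ yields $|\partial^\alpha F(0)|=O_P(\epsilon_n+N^{k+1-|\alpha|})$. Hence, for $|v|\le1$,
$$|F(v)|\le O_P(1)\Big(\epsilon_n+\sum_{i=0}^{k+1}N^{k+1-i}|v|^i\Big).$$
Also $|G(v)|\le C|v|$. The second term of (13) is thus $O_P(\epsilon_nN+N^{k+2})$. Since $N\le Ch_0^s$, we have $\epsilon_nN=o(n^{-1/2})$.

*The solution.* Because $\widehat w$ has compact support, the second derivatives of $S_n$ are uniformly $O_P(1)$. Lemma A.3 a) then gives $\nabla S_n(b)=-D_k+o_P(1)$ uniformly on $|b-\beta|\le2/\log n$. Both $S_n(\beta)$ and $\widetilde\beta-\beta$ are $O_P(n^{-c})$. With probability tending to one, $b\mapsto b+D_k^{-1}S_n(b)$ is therefore a contraction of the ball in Step 3. Its fixed point equals $\beta+(D_k^{-1}+o_P(1))S_n(\beta)$. Averaging over the two halves completes the proof. $\square$

### A.5 Proof of Theorem 4.1

Since $(\bar k+2)s>d/2$, the bias term of order $\bar k$ in Theorem 3.2.1 is $o_P(n^{-1/2})$ for small $\kappa$. If $\bar k=K$, put $\pi_n=0$ and omit the next two steps.

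*Stability of the selection.* Divide each of the three terms in Lemma A.3 c) by $\vartheta_h$. The first ratio is $n^{2\kappa}h^{Ks}$, which is polynomially small because $K\ge1$. The other two are powers of $h$, so it suffices to check the endpoints. At $h_0$, their orders are $n^{\kappa/2}h_0^{Ks}$ and $n^{a+4\kappa-1/2}h_0^{Ks}$, again polynomially small.

If $h_1<h_0$, then $\vartheta_{h_1}\asymp h_1^{2s}$, and their orders at $h_1$ are
$$n^{-1}h_1^{-2s-d/2}\qquad\text{and}\qquad n^{a+4\kappa-2}h_1^{-2s-d}.$$
As $\kappa\to0$, the exponents of $n$ tend to
$$-1+\frac{d+4s}{4s(K+2)}\qquad\text{and}\qquad a-2+\frac{d+2s}{2s(K+2)}.$$
Both are negative precisely because $K+1>\nu$. Hence $\max_h|\widehat T_h-T_h|/\vartheta_h=o_P(1)$.

Put $\Theta_n=\max_hT_h/\vartheta_h$ and $\pi_n=\min\{1,\Theta_n\}$, which depend only on $n$ and $P$. Then $\widehat\pi=\pi_n+o_P(1)$. If $\Theta_n>2$, we have $\widehat\pi=1$ with probability tending to one.

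*Validity of order $K$.* The $i$-th coordinate of $\mu$ is the function $v\mapsto E\chi(\zeta^{(i)}+v)$ evaluated at $\Delta^{(i)}$. This function vanishes at zero, has bounded derivatives, and has first derivative bounded below near zero. Thus $|\mu|\asymp|\Delta|$, and $\mu$ has rescaled Hölder norm $O(h_0^s)$ on each cell of $\mathcal C_{h_0}$.

Let $\mu_h$ be its $L^2$ projection on the piecewise polynomials of degree at most $d$ over $\mathcal C_h$. The Gram matrices $E[1_IX_IX_I^T]$ have eigenvalues of order $h^d$. Therefore
$$T_h\asymp\|\mu_h\|_{L^2}^2,\qquad\|\mu-\mu_h\|_\infty\le Ch^s. \tag{14}$$
Suppose that $\Theta_n\le2$, and decompose
$$\mu=\mu_{h_0}+\sum_{h_1<h\le h_0}(\mu_{h/2}-\mu_h)+(\mu-\mu_{h_1}).$$
Except for the last one, the term at scale $h$ has supremum norm $O(h^s)$ and squared $L^2$ norm $O(\vartheta_h)$. Its absolute moment of order $K+2$ is thus $O(h^{Ks}\vartheta_h)=O(n^{-1/2-\kappa})$. The last term obeys the same bound by the definition of $h_1$. Minkowski's inequality gives
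$$\|\Delta\|_{L^{K+2}}^{K+2}\le C(\log n)^{K+2}n^{-1/2-\kappa}=o(n^{-1/2}).$$
So, with probability tending to one, order $K$ receives positive weight only when its bias is negligible.

*Proof of a).* Fix $J\ge B$. On $\mathcal P(s,B)$ we have $\min_jc_{k,j}\le C(B)$ for both orders, with $C(B)$ independent of $J$. Each $c_{k,j}$ is a continuous function, with values in $[0,\infty]$, of finitely many bounded expectations. These are estimated uniformly consistently, by Lemma A.3 a) and the consistency of $\widetilde\beta$.

Consequently $\widehat\omega_{k,j}=\omega_{k,j}+o_P(1)$. With probability tending to one, every triple with positive true or estimated weight has $c_{k,j}\le C(B)+2$. Such a triple satisfies A3 with a constant depending on $B$ and $J$. Theorem 3.2.1 and the two preceding steps show that $\widehat\beta$ is uniformly asymptotically linear, with influence function
$$(1-\pi_n)\sum_j\omega_{K,j}\mathrm{IF}_{K,j}+\pi_n\sum_j\omega_{\bar k,j}\mathrm{IF}_{\bar k,j}. \tag{15}$$
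This function is centered, and it is uniformly bounded for fixed $B$ and $J$. The central limit theorem therefore holds uniformly. Its covariance $V_n(P)$ has trace at most $C(B)+1$, by convexity.

Choose an increasing sequence $n_J$ such that, for $n\ge n_J$ and uniformly on $\mathcal P(s,J)$, two bounds hold: the remainder exceeds $1/(J\sqrt n)$ with probability at most $1/J$, and the error of the normal approximation is at most $1/J$. Taking $J_n=\max\{J:n_J\le n\}$ proves a) for every $B$.

*Proof of b).* Let $k\in\{K,\bar k\}$. For $z=z_1(\cdot/l)$, the entries of $\Lambda_k$ are
$$l^{|\gamma|-|\alpha|}\,E\big(\partial^\alpha[x^\gamma z_1]\big)(\eta/l).$$
The expectations tend to $\alpha!\,1\{\alpha=\gamma\}$ as $l\to\infty$. Fix $l$ so large that $\Lambda_k$ is invertible.

Choose scores with $w\to w_k^*$ in $L^2(f_\eta)$ and $\psi\to\psi^*$ in $L^2(f_\varepsilon)$. Integration by parts gives
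$$E\partial^\alpha w(\eta)=(-1)^{|\alpha|}E\big[w(\eta)(\partial^\alpha f_\eta/f_\eta)(\eta)\big]\to0,\qquad|\alpha|\le k.$$
Hence $w_k\to w_k^*$, $D_k\to\mathcal I\Sigma_k$ and $\mathrm{IF}_k\to\mathrm{IF}_k^*:=V_k^*w_k^*\psi^*$ in $L^2$. In particular, A3 holds for some triple and some $B$. The matrices involved are continuous in total variation, so $\mathcal P(s,B)$ satisfies H2 for large $B$.

For any triple with invertible matrices, integration by parts and the constraints on $w_k$ give $E[\mathrm{IF}_{k,j}(w_k^*\psi^*)^T]=\mathrm{Id}$. Thus
$$E|\mathrm{IF}_{k,j}-\mathrm{IF}_k^*|^2=E|\mathrm{IF}_{k,j}|^2-\operatorname{tr}V_k^*.$$
It follows that, as $J\to\infty$,
$$\sum_j\omega_{k,j}\,E|\mathrm{IF}_{k,j}-\mathrm{IF}_k^*|^2\le\min_{j\le J}c_{k,j}+J^{-1}-\operatorname{tr}V_k^*\to0.$$

Finally, Lemma A.2 with $r$ in place of $s$ gives $\|\Delta\|_\infty=O(h_0^r)$. If $\bar k>K$, then (14) yields
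$$\pi_n\le Cn^{1/2+\kappa}h_0^{2r+Ks}\to0$$
for small $\kappa$. The function (15) therefore converges in $L^2$ to $\mathrm{IF}_K^*$, which proves b). $\square$
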